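# The critical exponent in the step size rule of the affine scaling algorithm for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Qian, Liao and Sun made the affine scaling algorithm globally convergent for convex semidefinite programming by capping its step size at $a_k/(\|S_kX_k\|^p\|S_k\|^q)$, where $S_k$ is the dual estimate, $p=q=1$, $a_k\to0$ and $\sum a_k=\infty$. We show that the exponent $p=1$ is the limit of this strategy. For each $p>1$ and each step fraction, we construct a linear semidefinite program on which the algorithm converges to a non-optimal point from an open set of starting points. This holds for all $q\ge0$, provided that $a_k$ is constant or decreases slowly, like $1/\ln k$. Conversely, let the objective be convex and subanalytic, the solution set nonempty and bounded, and $\{a_k\}$ bounded and nonsummable. Then all accumulation points are optimal if $p<1$. The same is true for $p=1$ if $a_k\to0$ or if the step fraction is below a threshold of order $n^{-1/2}$, where $n$ is the matrix order. Finally, for linear objectives, the worst-case error of the Qian–Liao–Sun rule is $(a_0+\dots+a_{k-1})^{-2+o(1)}$, and no rule with $p\le1$ and $q\ge0$ improves the exponent $2$.

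**Keywords** Affine scaling · Semidefinite programming · Step size · Counterexample · Rate of convergence

**Mathematics Subject Classification** 90C22 · 90C25 · 90C51

## 1 Introduction

We write $\mathcal S^n$ for the space of real symmetric matrices of order $n$, with inner product $A\bullet B=\operatorname{tr}(AB)$, spectral norm $\|\cdot\|$ and Frobenius norm $\|\cdot\|_F$. This paper concerns the semidefinite programming (SDP) problem

$$\min\ f(X)\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0, \tag{P}$$

with a convex, continuously differentiable objective $f:\mathcal S^n\to\mathbb R$. Let $f^*$ be its optimal value, $\mathcal P^+$ its feasible set and $\mathcal P^{++}$ the set of positive definite feasible points. Let $\mathcal L=\{D\in\mathcal S^n: A_i\bullet D=0\text{ for all }i\}$.

The *dual estimate* at $X\in\mathcal P^{++}$ is the unique matrix $S(X)\in\mathcal S^n$ with

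$$S(X)-\nabla f(X)\in\mathcal L^\perp,\qquad XS(X)X\in\mathcal L. \tag{1}$$

These are the optimality conditions of the least squares problem that defines $S(X)$ in [6, 8]. The affine scaling algorithm is the iteration

$$X_{k+1}=X_k+\alpha_kD(X_k),\qquad D(X)=-XS(X)X .$$

We put $S_k=S(X_k)$ and $\rho(X)=\sup\{\rho>0: X+\rho D(X)\succ0\}$.

The algorithm originates with Dikin [2]. For linear programming, Tsuchiya and Muramatsu [11] proved that the step $\tau\rho(X_k)$ gives global convergence for every fraction $\tau\le2/3$. Curved boundaries behave differently. Vanderbei [12] found non-optimal limits for a semi-infinite linear program, and Muramatsu [6] found them for a linear SDP of order two. Several primal–dual versions fail as well [7]. Renegar and Sondjaja [9] obtained a polynomial method for SDP by changing the direction.

Qian, Liao and Sun [8] kept the direction and restored convergence through the step size. They start an Armijo search from

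$$\alpha_k^0=\min\left\{\frac{a_k}{\|S_kX_k\|^p\,\|S_k\|^q},\ \tau\rho(X_k)\right\}, \tag{2}$$

and prove that all accumulation points are optimal in two cases:

- $p=q=1$, $a_k\to0$ and $\sum a_k=\infty$ [8, Theorem 2];
- $0\le p<1$, $q=0$ and $a_k$ is constant, for *diagonal* problems only [8, Theorem 3].

In the first case they also allow a slightly more general function in place of $\|S_k\|$. Their experiments use (2) with $a_k$ proportional to $1/\ln(k+2)$. Unlike the earlier analysis of the diagonal case in [10], neither result needs nondegeneracy.

It is natural to try a larger $p$, since this permits longer steps when the residual $\|S_kX_k\|$ is small. Muramatsu's example does not rule this out, because there *every* $p$ gives convergence (Remark 1). We determine how far the strategy can be pushed.

1. For every $p>1$ and $q\ge0$, with $a_k$ constant or slowly decreasing, the rule fails on a linear SDP from an open set of starting points (Theorem 1). For a given $p$, one problem serves for all $\tau\le1/2$.
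2. For subanalytic convex objectives and bounded nonsummable $\{a_k\}$, the rule succeeds for every $p<1$ and $q\ge0$. For these objectives, the diagonal rule of [8] is therefore valid for SDP. At $p=1$, both the factor $\|S_k\|$ and the condition $a_k\to0$ can be dropped if $\tau$ is below an explicit bound of order $n^{-1/2}$ (Theorem 2).
3. For linear objectives, the first rule of [8] has error $O((\sum_{j<k}a_j)^{-2+\epsilon})$ for every $\epsilon>0$. On a problem of order three, every rule with $p\le1$ has error $\Omega((\sum_{j<k}a_j)^{-2})$ from every starting point (Theorem 3).

No rate is given in [8], and we know of no earlier one for its algorithm.

Section 2 states the assumptions and the step size rules. Sections 3, 4 and 5 prove the three results in turn, and Section 6 records what remains open.

## 2 A family of step size rules

We work under the assumptions of [8].

**Assumption 1** $\mathcal P^{++}\neq\emptyset$.

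**Assumption 2** $A_1,\dots,A_m$ are linearly independent.

**Assumption 3** Problem (P) has a nonempty bounded set of optimal solutions.

Fix $p,q\ge0$, constants $\tau,\beta,\sigma\in(0,1)$, a positive sequence $\{a_k\}$ and $X_0\in\mathcal P^{++}$. The step size is found as follows.

*Step 1.* Compute $\alpha_k^0$ from (2).

*Step 2.* Let $\alpha_k$ be the first of $\alpha_k^0,\ \beta\alpha_k^0,\ \beta^2\alpha_k^0,\dots$ that satisfies

$$f(X_k+\alpha D(X_k))\le f(X_k)+\sigma\alpha\,\nabla f(X_k)\bullet D(X_k). \tag{3}$$

If $S_k=0$, then $X_k$ is optimal, so we assume that this never happens.

Put $\tilde S(X)=X^{1/2}S(X)X^{1/2}$ and $H_k=\alpha_k\tilde S(X_k)$. Since $\tilde S(X)$ is similar to $S(X)X$, and $\alpha_k\le\tau\rho(X_k)$, we have

$$X_{k+1}=X_k^{1/2}(I-H_k)X_k^{1/2},\qquad \lambda_{\max}(H_k)\le\tau,\qquad \|H_k\|\le\alpha_k\|S_kX_k\|. \tag{4}$$

By (1), $\nabla f(X)\bullet D(X)=-\|\tilde S(X)\|_F^2$. Hence

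$$\Delta_k:=f(X_k)-f(X_{k+1})\ge\sigma\|H_k\|_F^2/\alpha_k>0. \tag{5}$$

For linear $f$, the step $\alpha_k^0$ is always accepted and (5) holds with $\sigma=1$. We take $\sigma=1$ in that case.

All iterates lie in $\mathcal F=\{X\in\mathcal P^+:f(X)\le f(X_0)\}$, which is compact [8, Lemma 3]. We write

$$\bar f=\lim_{k\to\infty}f(X_k),\qquad e_k=f(X_k)-\bar f>0 .$$

The accumulation points are optimal exactly when $\bar f=f^*$.

## 3 Failure of the affine scaling algorithm for $p>1$

Fix $p>1$, $q\ge0$ and $\tau\in(0,1)$. Define $K$, and choose an integer $N$, by

$$K=\frac4{1-\tau^2},\qquad N\ge\frac{5Kp}{p-1}. \tag{6}$$

The example has variables $w_1,\dots,w_N,z_1,\dots,z_N$. Put $w_0=1$ and

$$B_i=\begin{pmatrix}w_{i-1}&z_i\\ z_i&w_i\end{pmatrix},\qquad \zeta=1-\sum_{i=1}^Nw_i .$$

Consider the linear SDP of order $2N+1$

$$\min\ f=2z_N\quad\text{s.t.}\quad X=\operatorname{Diag}(B_1,\dots,B_N,\zeta)\succeq0. \tag{7}$$

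Describing this affine space of matrices by independent equations puts (7) in the form (P). The feasible set is compact, and Assumptions 1–3 hold.

Since $|2z_N|\le w_{N-1}+w_N\le1$, we have $f^*=-1$. The unique solution has $w_{N-1}=w_N=-z_N=1/2$ and all other variables zero. It admits a strictly complementary dual slack. The blocks of this slack are $\operatorname{diag}(0,\frac12),\ \frac12I,\dots,\frac12I,\ \operatorname{diag}(\frac12,0)$, the $2\times2$ matrix of ones, and the scalar $1$.

As in [6, 12], long steps along a curved boundary will push the iterates toward that boundary. The purpose of the chain of blocks is to make $\|S(X)X\|$ almost as small as $f(X)$, so that the cap in (2) never removes this effect.

For $X\in\mathcal P^{++}$ and $1\le i\le N$, define

$$r_i=\frac{z_i}{\sqrt{w_{i-1}w_i}},\qquad \varepsilon_i=1-r_i^2,\qquad \ell_i=\ln\frac{w_{i-1}}{w_i}.$$

Let $\phi_i=\varepsilon_i$ for $i<N$ and $\phi_N=\varepsilon_N/4$. Put $\phi=\max_i\phi_i$ and $\ell=\max_i\ell_i$. For $\bar\phi>0$, consider the relatively open set

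$$\mathcal W=\Big\{X\in\mathcal P^{++}:\ z_N>0,\ \ \zeta>\tfrac12,\ \ \min_i\ell_i>0,\ \ \phi<\bar\phi,\ \ \phi<K\min_i\phi_i\Big\}.$$

In this section, the constants implied by $O(\cdot)$ and $\asymp$ depend only on $N,p,q,\tau$. In particular they do not depend on $\bar\phi$, once it is small.

The matrix $S=S(X)=-X^{-1}D(X)X^{-1}$ is block diagonal, and we write $S=\operatorname{Diag}(S^{(1)},\dots,S^{(N)},s)$. On $\mathcal W$ we have $f>0$, and we write the $w_i$-component of $D(X)$ as $-f\,d_iw_i$, with $d_0=0$.

**Lemma 1** *If $\bar\phi$ is small enough, the following hold on $\mathcal W$.*

*(i) $d_i-d_{i-1}=(2+O(\phi))\phi_i$ for $i<N$, and $d_N-d_{N-1}=(4+O(\phi))\phi_N$.*

*(ii) The matrix $S^{(i)}B_i/f$ has trace $O(\phi)$ and determinant $-(1+O(\phi))\phi_i$. Also $s\zeta/f=O(\phi)$.*

*(iii) $\|S\|\asymp1$ and $\|SX\|\asymp f\exp(\ell/2)$.*

**Proof** Let $W_i=\operatorname{diag}(\sqrt{w_{i-1}},\sqrt{w_i})$, and write

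$$R_i=W_i^{-1}B_iW_i^{-1}=\begin{pmatrix}1&r_i\\ r_i&1\end{pmatrix},\qquad \hat S_i=\frac{W_iS^{(i)}W_i}{f}=\begin{pmatrix}-x_i&h_i\\ h_i&y_i\end{pmatrix}.$$

Apply the first condition in (1) to the coordinate direction $z_i$. This gives $h_i=0$ for $i<N$, and $S^{(N)}_{12}=1$, that is, $h_N=1/(2r_N)$. Thus $2r_ih_i=\delta_{iN}$, the Kronecker symbol. The direction $w_i$ gives $y_i-x_{i+1}=w_is/f$, where $x_{N+1}=0$.

The scalar block of $D=-XSX$ gives $s=-f\zeta^{-2}\sum_jw_jd_j$. Its $i$th block shows that $R_i\hat S_iR_i$ has diagonal $(d_{i-1},d_i)$. Altogether, for $1\le i\le N$,

$$\begin{aligned}
x_{i+1}&=y_i+w_i\zeta^{-2}\textstyle\sum_jw_jd_j,\\
d_{i-1}&=\delta_{iN}-x_i+(1-\varepsilon_i)y_i,\\
d_i-d_{i-1}&=\varepsilon_i(x_i+y_i).
\end{aligned} \tag{8}$$

This is a square linear system in $(x_i,y_i,d_i)_{i=1}^N$. When all $\varepsilon_i$ vanish, it has the unique solution

$$d_1=\dots=d_N=0,\qquad x_1=\dots=x_N=1,\qquad y_1=\dots=y_{N-1}=1,\qquad y_N=0. \tag{9}$$

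That is true for every $w$ in the compact set $\{w\ge0,\ \sum_{i=1}^Nw_i\le1/2\}$. The coefficient matrix therefore has a uniformly bounded inverse for small $\phi$, and the solution of (8) differs from (9) by $O(\phi)$. The last line of (8) now gives (i).

Next, $S^{(i)}B_i/f=W_i^{-1}\hat S_iR_iW_i$ has trace $y_i-x_i+\delta_{iN}$ and determinant $-\varepsilon_i(x_iy_i+h_i^2)$. Together with the formula for $s$, this gives (ii).

The $(2,1)$ entry of the same matrix is $(h_i+r_iy_i)\exp(\ell_i/2)$. Here $|h_i+r_iy_i|$ equals $1+O(\phi)$ for $i<N$ and $\frac12+O(\phi)$ for $i=N$. The other entries are $O(1)$, because $\ell_i>0$. Hence $\|SX\|\asymp f\exp(\ell/2)$.

Finally, $f\le2w_{N-1}\le2w_i$ for $0\le i<N$. So the entries $-fx_i/w_{i-1}$ $(i\le N)$ and $fy_i/w_i$ $(i<N)$ of $S$ are $O(1)$. The remaining entries that can be nonzero are $S^{(N)}_{22}=s=O(\phi)$ and $S^{(N)}_{12}=S^{(N)}_{21}=1$. Hence $\|S\|\asymp1$. ∎

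Define

$$\Psi(X)=(p-1)\sum_{i=1}^N\ell_i-\frac{p-1}2\,\ell_N-\frac p2\,\ell .$$

Since $f=2r_N\exp(-\sum_i\ell_i+\ell_N/2)$, Lemma 1(iii) provides a constant $M\ge1$ such that

$$M^{-1}\exp\Psi\le\frac{f}{\|SX\|^p\|S\|^q}\le M\exp\Psi\qquad\text{on }\mathcal W. \tag{10}$$

The next lemma shows that only a short step can leave $\mathcal W$.

**Lemma 2** *There are $\mu_0\ge1$ and $\bar\phi>0$ for which $\tau\rho(X)f(X)\ge\mu_0$ on $\mathcal W$ and the following holds. Let $X\in\mathcal W$, $\alpha\le\tau\rho(X)$ and $\mu:=\alpha f(X)\ge\mu_0$. Then $X^+=X+\alpha D(X)$ belongs to $\mathcal W$, and*

$$\Psi(X^+)-\Psi(X)\ge\mu\,\phi(X),\qquad \frac1{\phi(X^+)}-\frac1{\phi(X)}\le K\mu^2 . \tag{11}$$

*Moreover, for $1\le i\le N$, the step decreases $w_i$ and $\phi_i$ and preserves the sign of $z_i$.*

**Proof** By Lemma 1(ii), the eigenvalues of $S^{(i)}B_i/f$ are $\pm\sqrt{\phi_i}+O(\phi)$. Therefore

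$$\rho(X)f(X)=\phi^{-1/2}\big(1+O(\sqrt\phi)\big). \tag{12}$$

For small $\bar\phi$, every step $0<\alpha\le\tau\rho(X)$ thus satisfies

$$\mu^2\phi\le\tau^2+1/K<1,\qquad \mu\phi\le\sqrt\phi . \tag{13}$$

We have $w_i^+=(1-\mu d_i)w_i$. By Lemma 1(i) and (13), for small $\bar\phi$,

$$\ell_i^+-\ell_i=\mu(d_i-d_{i-1})\big(1+O(\sqrt\phi)\big)\in[\mu\phi_i,\ 5\mu\phi_i].$$

So all $\ell_i$ increase, all $w_i$ decrease and $\zeta$ increases. Using $\phi_i>\phi/K$ and (6), we obtain

$$\Psi(X^+)-\Psi(X)\ge\Big(\frac{(p-1)N}K-5p+\frac52\Big)\mu\phi\ge\mu\phi .$$

For $i<N$ we have $z_i^+=(1-\mu(y_i-x_i))z_i$. Also $f^+=\big(1-\mu\operatorname{tr}[(SX/f)^2]\big)f$. All these factors are $1+O(\mu\phi)$, so every $z_i$ keeps its sign.

It remains to control the $\phi_i$. We have $B_i^+=B_i(I-\alpha S^{(i)}B_i)$ and $\varepsilon_i=\det B_i/(w_{i-1}w_i)$. Lemma 1 and (13) give

$$\theta_i:=\frac{\phi_i^+}{\phi_i}=\frac{\det(I-\mu S^{(i)}B_i/f)}{(1-\mu d_{i-1})(1-\mu d_i)}=1-\mu^2\phi_i+O(\mu\phi).$$

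Thus $\theta_i=1-\mu^2(\phi_i+\xi_i\phi)$ with $\xi_i=O(1/\mu)$. Choose $\mu_0\ge1$ so that $|\xi_i|\le1/(2K)$ whenever $\mu\ge\mu_0$. Then use (12) to reduce $\bar\phi$ until $\tau\rho f\ge\mu_0$ on $\mathcal W$.

Let $\mu\ge\mu_0$. From $\phi/K<\phi_i\le\phi$, (13) and $1-\tau^2=4/K$, we get

$$2/K<\theta_i<1 .$$

In particular $\phi^+<\bar\phi$. Consider two indices $i,j$.

- If $\phi_i\ge2\phi_j$, then $\phi_i-\phi_j>\phi/K\ge|\xi_i-\xi_j|\phi$. Hence $\theta_i\le\theta_j$, and $\phi_i^+/\phi_j^+\le\phi_i/\phi_j<K$.
- If $\phi_i<2\phi_j$, then $\phi_i^+/\phi_j^+<2\theta_i/\theta_j<K$.

This proves that $X^+\in\mathcal W$. Finally, take $i$ with $\phi_i=\phi$. Then

$$\frac1{\phi^+}-\frac1\phi\le\frac{1-\theta_i}{\theta_i\phi}\le\frac{2\mu^2}{2/K}=K\mu^2. \qquad∎$$

**Theorem 1** *Let $p>1$, $q\ge0$, $\tau\in(0,1)$, and let $N$ satisfy (6). Suppose that the positive sequence $\{a_k\}$ is nonincreasing and that*

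$$k\ln(a_k/a_{k+1})\to0. \tag{14}$$

*Then problem (7) has a nonempty, relatively open set of interior starting points from which $\{X_k\}$ converges to a point $\bar X$ with $f(\bar X)\ge0>-1=f^*$.*

Condition (14) covers $a_k=a$ and $a_k=a/\ln(k+2)$ for every $a>0$. Any $N\ge27p/(p-1)$ serves for all $\tau\le1/2$.

**Proof** Fix $\mu_0$ and $\bar\phi$ as in Lemma 2, and put $Q=M\mu_0$ and $L=1+8KM^2Q^2$.

By (14), $(k+1)a_{k+1}^2-ka_k^2=(1+o(1))a_k^2$. So $ka_k^2$ eventually increases, with increments at least a positive multiple of $1/k$, and it tends to infinity. The Stolz–Cesàro theorem gives $\sum_{j<k}a_j^2\sim ka_k^2$. Choose an integer $k_0\ge2/\bar\phi$ such that

$$\sum_{j<k}a_j^2\le2ka_k^2,\qquad \ln\frac{a_k}{a_{k+1}}\le\frac1{Lk}\le\ln2\qquad(k\ge k_0). \tag{15}$$

Let

$$\mathcal U=\{X\in\mathcal W:\ \phi(X)>\bar\phi/2,\ \ a_{k_0}\exp\Psi(X)>Q\}.$$

This set is relatively open. It is nonempty: take all $z_i>0$, all $\phi_i=3\bar\phi/4$, and all $\ell_i$ equal and large.

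Let $X_0\in\mathcal U$ and $Q_k=a_k\exp\Psi(X_k)$. We show by induction that $X_k\in\mathcal W$ and $Q_k\ge Q$ for all $k$. Suppose that this holds up to index $k$. By (2), (10) and Lemma 2, the numbers $\mu_j=\alpha_jf(X_j)$ satisfy

$$\mu_0\le\mu_j\le MQ_j\qquad(j\le k),$$

where the left-hand side is the constant of Lemma 2. Hence $X_{k+1}\in\mathcal W$ and $\Psi(X_0)\le\dots\le\Psi(X_{k+1})$.

If $k<k_0$, then $Q_{k+1}\ge a_{k_0}\exp\Psi(X_0)>Q$. If $k\ge k_0$ and $Q_k\ge2Q$, then $Q_{k+1}\ge Q_k/2\ge Q$ by (15).

In the remaining case, $k\ge k_0$ and $Q_k<2Q$. Monotonicity of $\Psi$ gives $\alpha_jf(X_j)\le2MQa_j/a_k$ for $j\le k$. By (11) and (15),

$$\frac1{\phi(X_k)}\le\frac2{\bar\phi}+4KM^2Q^2\sum_{j<k}\frac{a_j^2}{a_k^2}\le Lk .$$

Therefore

$$\Psi(X_{k+1})-\Psi(X_k)\ge\phi(X_k)\ge\frac1{Lk}\ge\ln\frac{a_k}{a_{k+1}},$$

so $Q_{k+1}\ge Q_k\ge Q$. The induction is complete.

By Lemma 2, each $w_i$ and each $\phi_i$ is monotone along the iteration, and each $z_i$ has a constant sign. Hence $\{X_k\}$ converges. Since $f>0$ on $\mathcal W$, the limit satisfies $f(\bar X)\ge0$. ∎

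## 4 Optimality of the affine scaling algorithm for $p\le1$

We return to the general problem (P). From now on, $c$ and $M$ denote positive constants that are independent of $k$ and may change from line to line.

Let $u_k=\max\{\lambda_{\max}(H_k),0\}$ and $v_k=\max\{-\lambda_{\min}(H_k),0\}$. Define

$$\omega_k=\frac{u_kv_k}{(1-u_k)(1+v_k)},\qquad \tilde\alpha_k=\frac{\alpha_k}{(1-u_k)(1+v_k)},\qquad P_k=\prod_{j<k}(1+\omega_j).$$

Since $u_kv_k\le\frac12\|H_k\|_F^2$, relations (4) and (5) give

$$\omega_k\le\frac{\tilde\alpha_k\Delta_k}{2\sigma}\le\frac{\alpha_k\Delta_k}{2\sigma(1-\tau)}. \tag{16}$$

We will show that failure forces $P_k$ to grow at least as fast as $1/e_k$, and that under the hypotheses of Theorem 2 it grows more slowly. The first lemma follows one of the two terms of the potential function in [8], which is credited there to an idea of Losert and Akin [5].

**Lemma 3** *Let $Y\in\mathcal P^+$ and $T_k=Y\bullet X_k^{-1}$. If $\gamma_k:=f(X_k)-f(Y)>0$, then*

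$$T_{k+1}\le(1+\omega_k)T_k-\frac{\gamma_k\tilde\alpha_k}2+\frac{n\Delta_k}{2\sigma(1-\tau)\gamma_k}. \tag{17}$$

**Proof** We drop the index $k$. Let $\tilde Y=X^{-1/2}YX^{-1/2}\succeq0$, so that $T_k=\operatorname{tr}\tilde Y$ and $T_{k+1}=\tilde Y\bullet(I-H)^{-1}$.

By (1) and convexity, $S\bullet(Y-X)=\nabla f(X)\bullet(Y-X)\le-\gamma$. With (5), this gives

$$\tilde Y\bullet H\le\operatorname{tr}H-\alpha\gamma\le\sqrt n\,\|H\|_F-\alpha\gamma\le-\frac{\alpha\gamma}2+\frac{n\Delta}{2\sigma\gamma}. \tag{18}$$

For $h\in[-v,u]$,

$$(1-h)(1-u+v+h)-(1-u)(1+v)=(u-h)(v+h)\ge0 .$$

Applying this to the eigenvalues of $H$ yields

$$(I-H)^{-1}\preceq(1+\omega)I+\frac{H}{(1-u)(1+v)} .$$

Now take the inner product with $\tilde Y$ and use (18). ∎

**Lemma 4** *Let $p,q\ge0$ and $\sum a_k=\infty$. If $\bar f>f^*$, then for all $k$,*

$$\|S_k\|\ge c,\qquad \lambda_{\min}(X_k)\ge c/P_k,\qquad P_k\ge c/e_k .$$

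*In particular, $\{\alpha_k\}$ is unbounded.*

**Proof** Choose $Y\in\mathcal P^{++}$ with $\gamma:=\bar f-f(Y)>0$. The first bound follows from $S_k\bullet(X_k-Y)\ge\gamma$ and the compactness of $\mathcal F$.

Divide (17) by $P_{k+1}\ge1$ and sum. Since $\sum\Delta_k<\infty$,

$$\frac{T_k}{P_k}+\frac\gamma2\sum_{j<k}\frac{\tilde\alpha_j}{P_{j+1}}\le M. \tag{19}$$

The second bound follows because $T_k\ge\lambda_{\min}(Y)/\lambda_{\min}(X_k)$.

We claim that $P_k\to\infty$. Otherwise the iterates stay in a compact subset of $\mathcal P^{++}$, so $\{S_k\}$ is bounded, and (19) gives $\sum\tilde\alpha_k<\infty$. Since $\tilde\alpha_k\ge\alpha_k/(1+M\alpha_k)$, we get $\sum\alpha_k<\infty$.

In that situation we also have $\rho(X_k)\ge c$, $\|D(X_k)\|\le M$ and $\nabla f(X_k)\bullet D(X_k)\le-c$. By uniform continuity of $\nabla f$ on bounded sets, there is $\bar\alpha>0$ such that (3) holds for all $k$ and all $0<\alpha\le\bar\alpha$. Thus

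$$\alpha_k\ge\min\{\alpha_k^0,\beta\bar\alpha\}\ge c\min\{a_k,1\},$$

which is not summable. This proves the claim.

By (16) and (19),

$$\frac1{P_j}-\frac1{P_{j+1}}=\frac{\omega_j}{P_{j+1}}\le M\Delta_j .$$

Summing over $j\ge k$ gives $1/P_k\le Me_k$. Finally, if $\{\alpha_k\}$ were bounded, then (16) would make $\{P_k\}$ bounded. ∎

**Remark 1** Let $\{a_k\}$ be bounded and nonsummable. By Lemma 4, failure requires $\liminf\|S_kX_k\|=0$, whatever $p$ is. In Muramatsu's example (see [8, Sect. 6]),

$$X=\begin{pmatrix}x&1\\1&y\end{pmatrix},\qquad S(X)X=\begin{pmatrix}x-u&1-uy\\1-ux&y-u\end{pmatrix},\qquad u=\frac{x+y}{xy+1}.$$

This product is continuous on the feasible set and vanishes only at the optimum $x=y=1$. Every rule (2) with such a sequence therefore solves that problem.

We call $f$ *subanalytic* if its graph is a subanalytic set. Real analytic and semialgebraic functions have this property, and in particular linear and quadratic ones do. The restriction of such an $f$ to a ball is definable in the o-minimal structure $\mathbb R_{\rm an}$. We use the following facts about this structure [3, 4].

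- Sets given by first-order formulas in definable sets are definable.
- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A bounded definable function of $t>0$ is given, for small $t$, by a convergent power series in $t^{1/d}$, for some positive integer $d$.

The next lemma is a matrix analogue of the Bochnak–Łojasiewicz inequality [1], and it is proved by the same method of differentiating along curves. We write $\operatorname{tr}_+$ for the sum of the positive eigenvalues.

**Lemma 5** *Let $f$ be subanalytic. Put $e(X)=f(X)-\bar f$ and $\mathcal Z=\{X\in\mathcal F\cap\mathcal P^{++}:e(X)>0\}$.*

*(i) There is $M$ such that $e(X)\le M\|S(X)X\|$ for all $X\in\mathcal Z$ with $e(X)$ small enough.*

*(ii) Let $\kappa>0$ be rational and $\eta>0$. Then*

$$e(X)\le\kappa\operatorname{tr}_+\tilde S(X)+\eta\|S(X)X\|$$

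*for all $X\in\mathcal Z$ with $\lambda_{\min}(X)\ge e(X)^\kappa$ and $e(X)$ small enough.*

**Proof** The set $\mathcal Z$ and the maps $S$ and $\tilde S$ on it are definable. Consider a definable curve $X(t)\in\mathcal Z$ with $e(X(t))=t$ for small $t>0$. Select a definable spectral decomposition $X=U\Lambda U^T$, with $\Lambda=\operatorname{diag}(\lambda_i)$. Both $U$ and $\Lambda$ are bounded. Their series show that, as $t\downarrow0$,

$$\Omega:=tU'U^T\to0,\qquad t\lambda_i'/\lambda_i\to\nu_i\ge0,$$

where $\nu_i$ is the leading exponent of $\lambda_i$. We have $X'\in\mathcal L$ and

$$tX'=\Omega X+X\Omega^T+U(t\Lambda')U^T .$$

Differentiating $e(X(t))=t$ and using (1), we obtain

$$t=S\bullet tX'=2\operatorname{tr}(XS\Omega)+\sum_i\frac{t\lambda_i'}{\lambda_i}\,(U^T\tilde SU)_{ii}.$$

The positive diagonal entries of $U^T\tilde SU$ sum to at most $\operatorname{tr}_+\tilde S$. Also $\|\tilde S\|\le\|SX\|=\|XS\|$. Hence

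$$t\le\big(\max_i\nu_i\big)\operatorname{tr}_+\tilde S+o(1)\,\|SX\|. \tag{20}$$

*Proof of (i).* If $e(\mathcal Z)$ is bounded away from zero, there is nothing to prove. Otherwise it contains an interval $(0,t_0)$. Let

$$\psi(t)=\inf\{\|S(X)X\|:X\in\mathcal Z,\ e(X)=t\},$$

and select a curve on which $\|SX\|\le\psi(t)+t^2$. By (20), $t\le M(\psi(t)+t^2)$ for small $t$. Thus $\psi(t)\ge t/(2M)$ for small $t$.

*Proof of (ii).* If the assertion is false, the values of $e$ at violating points contain an interval $(0,t_0)$. Select a curve of such points. Then $\lambda_i(t)\ge t^\kappa$, so $\nu_i\le\kappa$ for all $i$, and (20) gives a contradiction. ∎

**Theorem 2** *Let Assumptions 1–3 hold, let $q\ge0$, and let $\{a_k\}$ be bounded with $\sum a_k=\infty$. For every $X_0\in\mathcal P^{++}$, all accumulation points of $\{X_k\}$ are optimal in each of the following cases:*

*(i) $0\le p<1$ and $f$ is subanalytic;*

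*(ii) $p=1$, $f$ is subanalytic and $a_k\to0$;*

*(iii) $p=1$, $f$ is subanalytic and $\tau<\dfrac{2\sigma}{2\sigma+\sqrt{n-1}}$, where $\sigma=1$ for linear $f$;*

*(iv) $0\le p<1$ and $q\ge p$, with $f$ only convex and continuously differentiable.*

**Proof** Suppose that $\bar f>f^*$, so that Lemma 4 applies. In particular,

$$\alpha_k\le Ma_k\|S_kX_k\|^{-p}.$$

*Proof of (i).* By Lemma 5(i) and (16), $\omega_k\le Me_k^{-p}(e_k-e_{k+1})$ for large $k$. These terms sum to at most $M\int_0^{e_0}t^{-p}\,dt<\infty$. So $\{P_k\}$ is bounded, contrary to Lemma 4.

*Proof of (ii).* For large $k$, Lemma 5(i) and (16) give the first of the bounds

$$\omega_k\le M\alpha_k\|S_kX_k\|\,\frac{\Delta_k}{e_k},\qquad \sum_{j<k}\frac{\Delta_j}{e_j}\le\ln\frac{e_0}{e_k}. \tag{21}$$

The second follows from $1-x\le-\ln x$. Since $\alpha_k\|S_kX_k\|\to0$, we get $\ln P_k=o(\ln(1/e_k))$. This contradicts $P_k\ge c/e_k$.

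*Proof of (iii).* Now $M_1:=\sup_k\alpha_k\|S_kX_k\|$ is finite. By (21) and Lemma 4,

$$\kappa_0:=\limsup_{k\to\infty}\frac{\ln P_k}{\ln(1/e_k)}\in[1,\infty).$$

Take a rational $\kappa>\kappa_0$ and any $\eta>0$. For large $k$ we have $\lambda_{\min}(X_k)\ge c/P_k\ge e_k^\kappa$. Lemma 5(ii) then yields

$$\alpha_ke_k\le\kappa\operatorname{tr}_+H_k+\eta M_1. \tag{22}$$

If $v_k>0$, then $H_k$ has at most $n-1$ positive eigenvalues. So in all cases

$$v_k\operatorname{tr}_+H_k\le\sqrt{n-1}\;v_k\sqrt{\|H_k\|_F^2-v_k^2}\le\tfrac12\sqrt{n-1}\,\|H_k\|_F^2 .$$

Multiply (22) by $u_kv_k$, and use $u_k\le\tau$, $u_kv_k\le\frac12\|H_k\|_F^2$ and (5). The result is

$$\omega_k\le\frac{u_kv_k}{1-\tau}\le\frac{\kappa\tau\sqrt{n-1}+\eta M_1}{2\sigma(1-\tau)}\cdot\frac{\Delta_k}{e_k}.$$

Sum this using (21), and let $\kappa\downarrow\kappa_0$ and $\eta\downarrow0$. We obtain

$$\kappa_0\le\frac{\tau\sqrt{n-1}}{2\sigma(1-\tau)}\,\kappa_0 .$$

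The fraction is less than one by hypothesis, which is a contradiction.

*Proof of (iv).* By Lemma 4, it suffices to show that $\{\alpha_k\}$ is bounded. This is clear for $p=0$. Let $p>0$, and take $Y$ and $\gamma$ from the proof of Lemma 4.

Since $q\ge p$ and $\|S_k\|\ge c$, we have $\alpha_k\le M\|S_kX_kS_k\|^{-p}$. Equivalently, $\alpha_k\|S_kX_kS_k\|\le M\alpha_k^{1-1/p}$. Also

$$(I-H_k)^{-1}\preceq I+H_k+\frac{H_k^2}{1-\tau},\qquad \tilde Y\bullet H_k^2=\alpha_k^2\,Y\bullet S_kX_kS_k .$$

Together with (18), these give

$$T_{k+1}\le T_k+M\Delta_k+\alpha_k\big(M\alpha_k^{1-1/p}-\gamma/2\big).$$

The last term is negative when $\alpha_k$ exceeds a fixed constant. For the other indices, use (16) and (17). In both cases,

$$T_{k+1}\le(1+M\Delta_k)T_k+M\Delta_k .$$

Thus $\{T_k\}$ is bounded, so $\lambda_{\min}(X_k)\ge c$ and $\|S_kX_k\|\ge c$. Hence $\{\alpha_k\}$ is bounded. ∎

## 5 The rate of convergence in the linear case

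Let $\Gamma_k=\sum_{j<k}a_j$. For the lower bound we use the following problem, in which strict complementarity fails:

$$\min\ w\quad\text{s.t.}\quad X=\begin{pmatrix}1&z&0\\ z&w&0\\0&0&z\end{pmatrix}\succeq0 . \tag{23}$$

It satisfies Assumptions 1–3, and its unique solution is $z=w=0$.

**Theorem 3** *(i) Let Assumptions 1–3 hold and let $f$ be linear. Let $p=1$, $0\le q\le1$, $a_k\to0$ and $\sum a_k=\infty$. Then, for every $X_0\in\mathcal P^{++}$ and every $\epsilon>0$,*

$$f(X_k)-f^*=O(\Gamma_k^{-2+\epsilon}).$$

*(ii) For problem (23), let $0\le p\le1$, $q\ge0$, and let $\{a_k\}$ be any positive sequence. Then, for every $X_0\in\mathcal P^{++}$, there is $c>0$ such that*

$$f(X_k)-f^*\ge c\,(1+\Gamma_k)^{-2}\qquad\text{for all }k .$$

*The constants may depend on the problem, the rule and the starting point, and in (i) on $\epsilon$.*

**Proof** *Proof of (i).* By Theorem 2(ii), $\bar f=f^*$. Write $f(X)=C\bullet X$. Since $S_0\ne0$, the affine space $C+\mathcal L^\perp$ does not contain zero. It contains every $S_k$, so $\|S_k\|\ge c$ and $\alpha_k\|S_kX_k\|\to0$.

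This has two consequences. First, $H_k\to0$ by (4), so for large $k$ the minimum in (2) is attained by its first term. Second, (21), whose proof did not use $\bar f>f^*$, gives $P_k=e_k^{-o(1)}$.

Fix $k$ and an optimal solution $X^*$. Apply Lemma 3 with

$$Y=X^*+\frac{e_k}{2e_0}(X_0-X^*).$$

For $j<k$ we have $\gamma_j=e_j-e_k/2\ge e_j/2$, and $T_0$ is bounded independently of $k$. Hence

$$\frac{e_k}{2e_0}\cdot\frac{\lambda_{\min}(X_0)}{\lambda_{\min}(X_k)}\le T_k\le MP_k\Big(1+\sum_{j<k}\frac{\Delta_j}{e_j}\Big)\le MP_k\Big(1+\ln\frac{e_0}{e_k}\Big).$$

Thus $\lambda_{\min}(X_k)\ge e_k^{1+o(1)}$.

From $S=X^{-1/2}\tilde SX^{-1/2}$ and the compactness of $\mathcal F$, we get

$$\|S_kX_k\|\,\|S_k\|\le M\|\tilde S(X_k)\|^2\,\lambda_{\min}(X_k)^{-3/2}.$$

Also $\|S_k\|^q\le M\|S_k\|$. So for any $r>1/2$ and all large $k$,

$$\Delta_k=\frac{a_k\|\tilde S(X_k)\|_F^2}{\|S_kX_k\|\,\|S_k\|^q}\ge c\,a_k\lambda_{\min}(X_k)^{3/2}\ge a_ke_k^{1+r}.$$

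By convexity of $t\mapsto t^{-r}$,

$$e_{k+1}^{-r}-e_k^{-r}\ge re_k^{-r-1}\Delta_k\ge ra_k .$$

Summation gives $e_k=O(\Gamma_k^{-1/r})$, and $r$ may be taken arbitrarily close to $1/2$.

*Proof of (ii).* At an interior point, put

$$\delta=w-z^2,\qquad R=\delta/z^2,\qquad \chi=\frac2{R+2},\qquad y=(1-\chi)z .$$

Substitution in (1) verifies that

$$S(X)=\begin{pmatrix}2zy-z^2&-y&0\\-y&1&0\\0&0&2y\end{pmatrix},\qquad XS(X)X=\begin{pmatrix}0&\delta\chi z&0\\ \delta\chi z&\delta^2+2\delta\chi z^2&0\\0&0&\delta\chi z\end{pmatrix}.$$

With $t=\alpha\delta$, a step of size $\alpha$ therefore gives

$$z^+=(1-\chi t)z,\qquad \delta^+=(1-t)\delta-(\chi tz)^2 .$$

The new point is interior, so $t<1$, and

$$R^+\le\frac{(1-t)R}{(1-\chi t)^2}.$$

If $R\ge2$, then $\chi\le1/2$ and $(1-\chi t)^2\ge1-t$. Hence $R^+\le R$. If $R<2$, we use

$$(1-\chi t)^2=\big((1-\chi)+\chi(1-t)\big)^2\ge4\chi(1-\chi)(1-t)$$

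to obtain $R^+\le(R+2)^2/8<2$. Thus $R_k\le\bar R:=\max\{R_0,2\}$ for all $k$.

The $(2,1)$ entry of $S(X)X$ is $\chi z$, so $z-z^+\le\delta\alpha\|SX\|$. By (4), $z^+\ge(1-\tau)z$. Consequently,

$$\frac1{z_{k+1}}-\frac1{z_k}\le\frac{\bar R}{1-\tau}\,\alpha_k\|S_kX_k\| .$$

The matrices $X_k$ and $S_k$ are bounded, and $\|S_k\|\ge1$. Hence $\alpha_k\|S_kX_k\|\le a_k\|S_kX_k\|^{1-p}\le Ma_k$. We conclude that

$$w_k>z_k^2\ge(1/z_0+M\Gamma_k)^{-2}. \qquad∎$$

## 6 Concluding remarks

The exponent of $\|S_kX_k\|$ in the rule of Qian, Liao and Sun cannot be increased. Theorem 1 shows this for linear problems with a compact feasible set and a unique, strictly complementary solution, and for the sequence $a_k$ used in their experiments. For subanalytic objectives, their other two safeguards can be relaxed: the factor $\|S_k\|$ is unnecessary, and so is the condition $a_k\to0$ when the step fraction is small enough.

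The strategy also limits the speed of the algorithm. With $p\le1$ and bounded $\{a_k\}$, reaching accuracy $\epsilon$ on (23) takes $\Omega(\epsilon^{-1/2})$ iterations. The original rule with $a_k=1/\ln(k+2)$ has error at most $k^{-2+o(1)}$ on every linear problem satisfying Assumptions 1–3. It thus attains the best exponent available in this range.

Three questions are not settled here:

- whether $p>1$ also fails for sequences that violate (14), such as $a_k=1/(k+1)$;
- whether the bound on $\tau$ in Theorem 2(iii) can be made independent of $n$ for linear objectives;
- whether Theorem 2(i) holds for every continuously differentiable convex objective when $q<p$.
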